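# Exactly Truthful Reinforcement Learning with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who controls an unknown episodic Markov decision process on behalf of agents with private reward functions. We first show that a learner which is close enough to truthful, in a sense we make precise, can be made exactly truthful at the cost of one unit of regret. We then construct a perturbed-leader learner that meets this condition and has regret $\tilde O(\mathrm{poly}(H,S,A)\sqrt T)$. In the resulting mechanism, honest bidding maximizes every agent's expected utility under every transition kernel. Earlier mechanisms for unknown Markov decision processes were approximately truthful and had regret of order $T^{2/3}$.

## 1 Introduction

The Vickrey–Clarke–Groves (VCG) mechanism is the classical way to act on behalf of agents whose values are private. It maximizes the reported welfare and sets prices under which nobody gains by lying. The recipe extends to planning in a known Markov decision process (MDP) (Parkes and Singh, 2003; Bergemann and Välimäki, 2010). When the dynamics are unknown, the planner cannot maximize welfare exactly, and the VCG argument no longer applies. The planner must also explore, and exploring efficiently means letting the bids decide what is explored.

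This tension is well understood for multi-armed bandits in which each agent has a *single* private number. Deterministic mechanisms that are truthful for every realization suffer regret of order $T^{2/3}$ (Babaioff, Sharma and Slivkins, 2014; Devanur and Kakade, 2009), while randomized ones achieve $\tilde O(\sqrt T)$ (Babaioff, Kleinberg and Slivkins, 2015). A recent preprint treats adversarial rewards (arXiv:2612.32604). In this setting the allocation only has to be monotone in each bid.

An agent in an MDP has a whole vector of private rewards. By Rochet (1987), the expected allocation must then be the *gradient of a convex function* of that vector. This imposes equations as well as inequalities, and they must hold under every transition kernel. Babaioff, Kleinberg and Slivkins (2013) introduced this problem for advertisers who own several ads. They showed that payments can always be supplied once the allocation has the required form. They also gave such an allocation that improves on random choice, but no sublinear regret bound.

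Later work on learning mechanisms relaxed truthfulness. Kandasamy et al. (2023) for bandits and Qiu et al. (2024) for episodic MDPs obtain $\tilde O(T^{2/3})$ regret, and bound the gain from lying by the same order. Their agents report rewards in every round. Ours bid once, as in Babaioff et al. (2013). In a different direction, Dughmi et al. (2017) obtain exact incentives from samples by using Bernoulli factories. There the samples cost no welfare and their number is not bounded in advance. For us every sample is one of the $T$ episodes, so it is part of the allocation.

In this paper we show that exact truthfulness is compatible with square-root regret in tabular MDPs. Our results are as follows.

1. We give a general *repair* procedure. If a learner's deviation from a gradient has a very small unbiased estimator, the deviation can be cancelled exactly by running a randomly drawn policy with probability $1/T$.
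2. We construct a learner to which the repair applies. This gives an exactly truthful mechanism whose regret is $\tilde O(\sqrt T)$ times a polynomial in the horizon and the numbers of states and actions. To our knowledge, no exactly truthful mechanism for unknown MDPs was known with regret sublinear in $T$ and polynomial in these parameters.

The dependence on $T$ is optimal up to logarithms, even without incentives (Auer et al., 2002). The result is statistical: our learner is not computationally efficient, and we have not optimized the polynomial.

## 2 Gradient Learners for Markov Decision Processes

An episode starts in a fixed state and lasts $H$ steps. There are $S$ states and $A\ge2$ actions. We write $y=(h,s,a)$ for one of the $m=HSA$ step-state-action triples, and $P_y$ for the unknown law of the next state.

There are $k$ agents. Agent $i$ has a private vector $r^i\in[0,1/(kH)]^m$ and receives $r^i_y$ at each visit to $y$. At the outset she submits a bid from the same set. The mechanism runs $T\ge2$ episodes, observes the transitions, and then charges payments. It is *truthful* if, for every $P$ and all bids of the other agents, bidding $r^i$ maximizes her expected reward minus payment.

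Let $\Pi$ be the set of $K=A^{HS}$ deterministic Markov policies. A *learner* receives the sum of the bids, $r\in[0,1/H]^m$, and chooses a policy before each episode. Let $q^\pi_y$ be the probability that $\pi$ visits $y$, and let
$$x_\pi=x_\pi(r,P)=\langle r,q^\pi\rangle\in[0,1]$$
be its value. Let $N_P(r)\in\mathbb R^\Pi$ list the expected number of episodes in which each policy is played. Then
$$\mathrm{Regret}(r,P)=T\max_\pi x_\pi-\langle N_P(r),x\rangle .$$

**A note on expectations.** Utilities are averaged over the transitions as well as the mechanism's coins. Asking for truthfulness in every realization forces the allocation essentially to ignore the bids, already in pay-per-click auctions, which are a special case with $H=2$ (Babaioff et al., 2013).

**Definition 2.1 (Gradient learner).** A learner is a *gradient learner* if for every $P$ there is a differentiable convex function $U_P$ on $[0,1/H]^m$ whose gradient is the expected vector of visit counts:
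$$\nabla U_P(r)=\sum_\pi N_P(r)_\pi\,q^\pi .$$

**Theorem 2.2.** *There is a gradient learner whose regret, for all $r$ and $P$, is at most*
$$R=C\,H\,(HS^2A\log T)^{5/2}\sqrt T ,$$
*where $C$ is an absolute constant.*

The theorem follows from Theorems 2.5, 3.5 and 4.1 below. We first record what it means for mechanisms. Write $V^*(r)=\max_\pi x_\pi(r,P)$.

**Corollary 2.3.** *There is a truthful mechanism with regret at most $R+\sqrt T$, in which an honest agent's realized utility is never negative. When all agents are honest, the expected utility of agent $i$ is within $O(R\log T)$ of her VCG utility $T\,(V^*(r)-V^*(r-r^i))$.*

*Proof.* We use Theorem 3.1 of Babaioff et al. (2013). It assumes nonnegative types that are closed under scaling by $[0,1]$, and an allocation rule that is cyclically monotone in expectation over the environment. For any $\alpha\in(0,1)$ it gives a mechanism that runs the rule once, on bids that are unchanged with probability at least $1-k\alpha$. The mechanism is truthful, is individually rational in every realization, and charges nothing for a zero bid. Gradients of convex functions are cyclically monotone, so we may apply it with $\alpha=1/(k\sqrt T)$. This proves the first sentence.

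By Rochet's payment formula (Theorem 2.1 of the same paper), an honest agent's expected utility is $\int_0^1\langle r^i,\mu(t)\rangle\,dt$, where $\mu(t)$ is the mechanism's expected visit vector when she bids $tr^i$. This is within $\sqrt T$ of $U_P(r)-U_P(r-r^i)$. Finally, for every $r$,
$$TV^*(r)-U_P(r)+U_P(0)=\int_0^1\frac{\mathrm{Regret}(tr,P)}{t}\,dt\in[0,\,1+R\log T],$$
because the integrand lies between $0$ and $\min\{T,R/t\}$. ∎

These payments include rare rebates as large as $T^{3/2}$, and are close to the VCG prices only in expectation. So there is no conflict with the $T^{2/3}$ lower bounds of Kandasamy et al. (2023) and Qiu et al. (2024), which also charge for errors in the realized prices.

### 2.1 Repairable Learners

An *experiment* is a randomized adaptive procedure that knows $r$ but not $P$, runs at most $T-4$ episodes, and outputs a bounded vector $O\in\mathbb R^\Pi$. Experiments are never actually run, so their regret does not matter.

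**Definition 2.4 (Repairability).** A learner is *$\delta$-repairable* if there exist an experiment and, for each $P$, a polynomial $\Phi_P$ on $\mathbb R^\Pi$ not depending on $r$, with the following properties.

- **(a)** $\Phi_P(x+t\mathbf 1)=\Phi_P(x)+Tt$ for all $x$ and $t$.
- **(b)** For all $r$ and $P$, we have $\nabla\Phi_P(x(r,P))=N_P(r)+\mathbb E_P O$ and $\mathbb E_P\|O\|_1\le\delta$.
- **(c)** For all $r$ and $P$, every off-diagonal entry of $\nabla^2\Phi_P(x(r,P))$ is at most $\delta$.

We would like to add the missing term $\mathbb E_PO$ to the allocation. Running the experiment would create a new error, since its own episodes depend on the bids. Framework 1 estimates the term from episodes that ignore the bids. The function $o$ that it uses is supplied by Lemma 2.6, and $\bar o$ is the average of its coordinates.

> **Framework 1: Repairing a learner $\mathcal L$.**
>
> With probability $1-1/T$, run $\mathcal L$. Otherwise do the following.
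>
> **Exploration** ($T-4$ episodes). For each $(h,s)$, independently draw a distribution over actions uniformly from the simplex. Follow the resulting randomized policy. Let $\mathbf n(y,s')$ count the transitions from $y$ to $s'$.
>
> **Correction** (1 episode). Play $\pi$ with probability $1/K+(T-1)\big(o_\pi(\mathbf n)-\bar o(\mathbf n)\big)$.
>
> **Duel** (3 episodes). Draw $\pi,\pi'$ independently and uniformly from $\Pi$. Play each once, obtaining returns $G,G'$ under $r$. Then play $\pi$ with probability $(1+G-G')/2$, and $\pi'$ otherwise.

**Theorem 2.5.** *Let $T\ge5$, and let $\mathcal L$ be $\delta$-repairable with $\delta\le T^{-4HS^2A}$. Then Framework 1 is a gradient learner, and its regret exceeds that of $\mathcal L$ by at most $1$.*

*Proof.* The regret claim is immediate. Since $K\le T^m$ and $m\ge2$, we have
$$T^{2HS^2A}\delta\le\frac1{2TK},\qquad \delta\le\frac1{TK^2}.$$
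By the first inequality and Lemma 2.6, the correction step uses a valid distribution. By (a) and (b), the coordinates of $\mathbb E_PO$ sum to zero. The expected policy counts of that step are therefore $\mathbf 1/K+(T-1)\mathbb E_PO$.

The expected counts of the exploration step do not depend on $r$. Those of the duel are $(3/K)\mathbf 1+\nabla Q(x)$, where
$$Q(x)=\frac1{4K^2}\sum_{\pi,\pi'}(x_\pi-x_{\pi'})^2 .$$
So, by (b), the expected counts of the whole framework equal $\nabla\tilde\Phi(x(r,P))$, where
$$\tilde\Phi(x)=\underbrace{(1-1/T)\,\Phi_P(x)}_{\text{learner and correction}}+\underbrace{Q(x)/T}_{\text{duel}}+\langle b_P,x\rangle$$
and $b_P$ does not depend on $r$.

The Hessian of $\tilde\Phi$ has zero row sums, by (a). At $x(r,P)$ its off-diagonal entries are at most $\delta-1/(TK^2)\le0$. It is thus a graph Laplacian, hence positive semidefinite. Since $x(r,P)$ is linear in $r$, the function $U_P(r)=\tilde\Phi(x(r,P))$ is convex. The chain rule gives Definition 2.1. ∎

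### 2.2 One Explorer for Every Experiment

The next lemma combines Rao–Blackwellization with the method of types and the uniform mixtures of universal coding (see Cover and Thomas, 2006).

**Lemma 2.6.** *Fix $r$ and an experiment with $\sup_P\mathbb E_P\|O\|_1\le\delta$. There is a function $o$ of the exploration counts such that $\mathbb E_P\,o(\mathbf n)=\mathbb E_PO$ for every $P$, and $\|o(\mathbf n)\|_1\le T^{2HS^2A}\delta$ for every $\mathbf n$.*

*Proof.* Pad the experiment to exactly $T-4$ episodes. Put $P^{\mathbf n}=\prod_{y,s'}P_y(s')^{\mathbf n(y,s')}$. Under any adaptive procedure, the probability of a transcript of states and actions is $P^{\mathbf n}$ times a factor free of $P$. The conditional law of the output given the transcript is also free of $P$. Hence there are $f$ and $g$, not depending on $P$, such that
$$\mathbb E_P\big[O\,\mathbf 1\{\text{the experiment has counts }\mathbf n\}\big]=f(\mathbf n)P^{\mathbf n},$$
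$$\mathbb P_P(\text{the exploration has counts }\mathbf n)=g(\mathbf n)P^{\mathbf n}.$$

Let $\mathbf n$ be the counts of any transcript, and let $\hat P$ be its empirical kernel, defined arbitrarily at unvisited triples. Run the exploration under $\hat P$, and reveal all episodes together, one step $h$ at a time. Suppose the counts agree with $\mathbf n$ so far.

At each $(h,s)$, the action counts are uniform over all ways of dividing the visits among the actions, because the action distribution was uniform on the simplex. They agree with $\mathbf n$ with probability at least $T^{-A}$. At each $y$, the required next-state counts then form the most likely of at most $T^S$ types. They occur with probability at least $T^{-S}$. Multiplying,
$$g(\mathbf n)\hat P^{\mathbf n}\ge T^{-HSA-HS^2A}\ge T^{-2HS^2A}.$$

Set $o=f/g$. It has the required mean under every $P$. The bound on its norm follows from $\|f(\mathbf n)\|_1\hat P^{\mathbf n}\le\mathbb E_{\hat P}\|O\|_1\le\delta$. ∎

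## 3 A Low-Regret Learner via Perturbed Leaders

The law of a perturbed leader is the gradient of a smoothed maximum (Abernethy et al., 2014). We will play perturbed leaders of the *true* values $x$. For this, the estimation noise must not depend on the bids, and the episodes spent finding the leader must be accounted for exactly.

Let $C_0$ be a sufficiently large absolute constant, and set
$$\Lambda=\lceil C_0HS^2A\log T\rceil,\qquad \sigma_*=\frac{H\Lambda^{3/2}}{\sqrt T}.$$
We assume $\sigma_*\le1/\Lambda$, since otherwise playing a fixed policy proves Theorem 2.2. In particular $T\ge\Lambda^5$. We use $\log K\le m\le m\log T\le\Lambda/C_0$ without comment.

A quantity is *tiny* if it is at most $T^ce^{-\Lambda}$. Here and below, $c$ is an absolute constant that does not depend on $C_0$ and may change from line to line. For large $C_0$, tiny quantities are at most $T^{-4HS^2A}$.

### 3.1 Scores with Bid-Independent Noise

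For $x\in[-1,1]^\Pi$, a *query* to $\pi$ returns an independent $Y\in\{-2,2\}$ with mean $x_\pi$. When $x=x(r,P)$, we make a query by playing $\pi$ once and randomly rounding the return.

Fix a scale $\sigma\in[\sigma_*,4)$, and let $\nu$ be the least odd integer with $\nu\ge1024\Lambda/\sigma^2$. Then $\nu\le1100\Lambda/\sigma^2$. To *score* $\pi$, make $\nu$ queries. Independently with probability $1/2$, replace each answer by a uniform point of $[-2,2]$. The score $\tilde x_\pi$ is the median of the resulting numbers.

**Lemma 3.1.** *The score has the law of $\mathrm{clip}(x_\pi+\zeta_\pi)$, where $\mathrm{clip}$ is the projection onto $[-2,2]$ and $\zeta_\pi$ is the median of $\nu$ independent uniform points of $[-4,4]$. Moreover, $\mathbb P(|\zeta_\pi|\ge\sigma/4)\le2e^{-2\Lambda}$.*

*Proof.* Let $V$ be uniform on $[-4,4]$. Then $\mathrm{clip}(x_\pi+V)$ equals $\pm2$ with probability $(2\pm x_\pi)/8$, and is otherwise uniform on $[-2,2]$. This is the law of one modified answer. Clipping commutes with taking the median. Hoeffding's inequality gives $\mathbb P(|\zeta_\pi|\ge t)\le2e^{-\nu t^2/32}$. ∎

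### 3.2 Paying for the Search

Fix also a set $F\subseteq\Pi$ of favored policies, and let $\beta=200\Lambda\sigma$. Draw independent standard Gumbel variables $\Gamma_\pi$, and define the *offsets*
$$\xi_\pi=\beta\,\mathbf 1\{\pi\in F\}+12\sigma\,\Gamma_\pi .$$
The *ideal leader* $\pi^\dagger$ maximizes $\tilde x_\pi+\xi_\pi$ over all of $\Pi$.

We cannot afford to score every policy, so we use a *pilot* estimate $z\in[-1,1]^\Pi$. Call $\pi$ a *contender* if $z_\pi+\xi_\pi$ is within $4\sigma$ of its maximum over $\Pi$. The *shortlist* $C(z)$ consists of the contenders, cut to the $\Lambda$ with the largest $z_\pi+\xi_\pi$ if there are more. The *winner* maximizes $\tilde x_\pi+\xi_\pi$ over $C(z)$. Ties have probability zero. Write $w_z(x)\in\mathbb R^\Pi$ for the law of the winner, and put
$$u_\pi=\mathbb P(C(z)=\{\pi\}),\qquad\gamma=\mathbb P(|C(z)|\ge2).$$

**Lemma 3.2.** *There are more than $\Lambda$ contenders with probability at most $e^{-\Lambda}$. Also, $\mathbb P(\pi\in C(z),\,|C(z)|\ge2)\le u_\pi$ for every $\pi$.*

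*Proof.* The variables $\exp(-(z_\pi+\xi_\pi)/(12\sigma))$ are independent exponential clocks. Rescale time so that their total rate is $1$. The contenders are the clocks that ring by time $\theta t_1$, where $\theta=e^{1/3}$ and $t_1$ is the first ring. The time from the first ring to the $(\Lambda+1)$-st is independent of $t_1$, and stochastically dominates a sum $E$ of $\Lambda$ standard exponentials. The probability in question is therefore at most
$$\mathbb E\,e^{-E/(\theta-1)}=(1-1/\theta)^\Lambda\le e^{-\Lambda}.$$

For the second claim, let $p_\pi(z)$ be the probability that $\pi$ maximizes $z+\xi$. The noise has hazard rate at most $1/(12\sigma)$, so $\partial_\pi p_\pi\le p_\pi/(12\sigma)$. This is the differential consistency inequality of Abernethy, Lee and Tewari (2015), and here it can also be read off the softmax formula for $p$. Integrating it gives
$$\mathbb P(\pi\text{ is a contender})=p_\pi(z+4\sigma\mathbf e_\pi)\le e^{2/3}\,p_\pi(z-4\sigma\mathbf e_\pi)\le2u_\pi .$$
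Subtracting $u_\pi$ finishes the proof. ∎

So a policy is unopposed at least as often as it needs to be scored. This lets us deduct the cost of scoring it from the occasions on which it is unopposed.

A *block* has length $2n$, with $n\ge\Lambda\nu$, and takes one of two forms.

- **Contest.** With probability $2\gamma$, draw the offsets conditionally on $|C(z)|\ge2$. In the first $n$ episodes, score the shortlist and spend any spare episodes on the maximizer of $z+\xi$. In the last $n$ episodes, play the winner.
- **No contest.** Let $v_\pi$ be the expected fraction of the first half of a contest spent on $\pi$. For each $\pi$, with probability $u_\pi-\gamma v_\pi$, play $\pi$ in all $2n$ episodes.

The quantities $u,v,\gamma$ are determined by $(\sigma,F,z,n)$, so the learner knows them.

**Lemma 3.3.** *The block is well defined, and its expected policy counts are exactly $2n\,w_z(x)$. The policy played in its second half has law at most $2w_z(x)$ coordinatewise.*

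*Proof.* The first half of a contest plays only shortlisted policies, so $\gamma v_\pi\le u_\pi$ by Lemma 3.2. The probabilities add up to $2\gamma+(1-\gamma)-\gamma=1$.

Let $w'$ be the law of the winner given $|C(z)|\ge2$, so that $w_z=u+\gamma w'$. The expected counts are
$$2\gamma\,n(v+w')+2n(u-\gamma v)=2n\,w_z .$$
The policy of the second half has law $2\gamma w'+u-\gamma v\le2w_z$. ∎

Write $\mathrm{gap}(\pi)=\max_{\pi'}x_{\pi'}-x_\pi$. Call a pilot *good at scale $\sigma$* if $z_\pi\le x_\pi+\sigma$ for all $\pi$, and $z_\pi\ge x_\pi-\sigma$ whenever $\mathrm{gap}(\pi)\le2\beta$.

**Lemma 3.4.** *Let $z$ be good. Except with probability $2e^{-\Lambda}$, all of the following hold:*

1. *$\mathrm{gap}(\pi^\dagger)\le2\beta$;*
2. *$\pi^\dagger\in F$, provided that $F$ contains a policy with gap at most $\beta/2$;*
3. *the winner is $\pi^\dagger$.*

*Proof.* Represent all $K$ scores as in Lemma 3.1. Except with probability $4Ke^{-2\Lambda}\le e^{-\Lambda}$, every $\pi$ has $|\zeta_\pi|<\sigma/4<1$ and $|\Gamma_\pi|\le2\Lambda$. Then no score is clipped, and $\pi^\dagger$ maximizes $x_\pi+\beta\mathbf 1\{\pi\in F\}$ up to an error of $\sigma/2+48\Lambda\sigma\le\beta/4$. This gives the first two claims.

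For every $\pi$, the first claim and the goodness of $z$ give
$$z_{\pi^\dagger}+\xi_{\pi^\dagger}\ge\tilde x_{\pi^\dagger}+\xi_{\pi^\dagger}-2\sigma\ge\tilde x_\pi+\xi_\pi-2\sigma\ge z_\pi+\xi_\pi-4\sigma .$$
So $\pi^\dagger$ is a contender. It wins unless the shortlist was cut, which has probability at most $e^{-\Lambda}$. ∎

### 3.3 The Learner

We use two standard tools, both proved in Appendix A. One is a confidence set $\mathcal P$ for the kernel. The other is a reward-free procedure $\mathrm{Explore}(n)$, which ignores $r$ and returns an estimated kernel after $n$ episodes. Guiding later exploration by a crude initial model is familiar from reinforcement learning with few policy switches (Qiao et al., 2022).

Let $L$ be the least integer with $4^L\sigma_*\ge1$. Put $\sigma_\ell=4^{L-\ell}\sigma_*$, and let $\nu_\ell,\beta_\ell$ be the parameters of scale $\sigma_\ell$.

> **Algorithm 2.**
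>
> **Warm-up.** Run $\mathrm{Explore}(n_0)$, where $n_0$ is the least integer with $n_0\ge\sigma_*T$ and $T-n_0$ even. Let $\hat q$ be the visit probabilities under the returned kernel. For each $y$ and $0\le j\le\lceil\log_4T\rceil$, define $F_{y,j}=\{\pi:\hat q^\pi_y\ge4^{-j}\}$.
>
> **For** $\ell=0,\dots,L$:
>
> - Compute the pilot $z_\pi=\inf_{P'\in\mathcal P}x_\pi(r,P')$ from all data so far.
> - If $\ell<L$, run one block for each set $F_{y,j}$, at scale $\sigma_\ell$ and with half-length $n_\ell=H\Lambda\nu_\ell$.
> - If $\ell=L$, run a single block with $F=\emptyset$ at scale $\sigma_*$, using all remaining episodes.

Each level has at most $3m\log T$ blocks, and $H\Lambda\nu_\ell\le1100\cdot16^{\ell-L}T/\Lambda$. So level $\ell$ lasts at most $16^{\ell-L}T$ episodes. The final block therefore starts by episode $T/10$, and it is long enough to be defined.

**Theorem 3.5.** *For all $r$ and $P$, except with tiny probability, the pilot of every level is good at that level's scale. The regret of Algorithm 2 is $O(H\Lambda^{5/2}\sqrt T)$.*

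*Proof.* We discard the failure events of Lemmas A.1 and A.2. Then $P\in\mathcal P$ throughout, so $z\le x$, and the warm-up satisfies
$$\Big|\sqrt{q^\pi_y}-\sqrt{\hat q^\pi_y}\Big|\le16\sqrt{\sigma_*/\Lambda}\qquad\text{for all }\pi,y.\tag{1}$$

The pilot of level $0$ is good because $\sigma_0\ge1$. Suppose the pilot of level $\ell<L$ is good. Let $\pi_{y,j}$ be the policy played in the second half of the block for $F_{y,j}$. Except with tiny probability, the following hold for all $(y,j)$.

- If $F_{y,j}$ contains a policy with gap at most $\beta_\ell/2$, then $\pi_{y,j}\in F_{y,j}$. This follows from Lemmas 3.3 and 3.4.
- If $\pi_{y,j}$ visits $y$ with probability $q'\ge\sigma_{\ell+1}/(32m)$, then the second half of its block visits $y$ at least $n_\ell q'/2$ times. This is Chernoff's bound, since $n_\ell q'/8\ge\Lambda^2/(4m)\ge\Lambda$.

Fix $\pi$ with gap at most $2\beta_{\ell+1}=\beta_\ell/2$. Call $y$ *frequent* if $q^\pi_y\ge\sigma_{\ell+1}/(2m)$. For such $y$, the right side of (1) is at most $\frac16\sqrt{q^\pi_y}$. In particular $\hat q^\pi_y\ge1/T$, so there is a least $j$ with $\pi\in F_{y,j}$. It satisfies $4^{-j}\ge\hat q^\pi_y/4$. Since $\pi_{y,j}\in F_{y,j}$, two uses of (1) give
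$$\sqrt{q^{\pi_{y,j}}_y}\ge\Big(\frac12\cdot\frac56-\frac16\Big)\sqrt{q^\pi_y}=\frac14\sqrt{q^\pi_y}.$$
By the end of the level, the number of visits to $y$ is thus
$$n_y\ge n_\ell\,q^\pi_y/32\ge32H\Lambda^2q^\pi_y/\sigma_\ell^2 .$$
Since $\sum_y\sqrt{q^\pi_y}\le\sqrt{mH}$, Lemma A.1 gives, for every $P'\in\mathcal P$,
$$|x_\pi(r,P')-x_\pi|\le\underbrace{\frac{\sigma_{\ell+1}}2}_{\text{infrequent triples}}+\underbrace{\frac{\sigma_\ell}{2\sqrt{H\Lambda}}\sum_y\sqrt{q^\pi_y}}_{\text{frequent triples}}\le\sigma_{\ell+1}.$$
The next pilot is therefore good. A union bound over the levels proves the first claim.

By Lemmas 3.3 and 3.4, a block of level $\ell$ with a good pilot has expected regret at most $2\beta_\ell+2e^{-\Lambda}$ per episode. Up to a tiny term, the total regret is at most
$$n_0+\sum_{\ell=0}^L16^{\ell-L}T\cdot400\Lambda\cdot4^{L-\ell}\sigma_*=O(\Lambda\sigma_*T).\qquad∎$$

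## 4 An Exact Potential via Query Procedures

The pilots of Algorithm 2 depend on $r$ directly, whereas the potential in Definition 2.4 may depend on $r$ only through $x$. We define the potential with a different pilot, computed from queries alone. This pilot would be far too costly in regret, but it appears only in the analysis. By Lemma 3.4, the two pilots almost always lead to the same winner.

**Theorem 4.1.** *Algorithm 2 is $\delta$-repairable for a tiny $\delta$.*

We prove the theorem after two lemmas.

### 4.1 Differentiating a Rare Event

A *query procedure of length $n$* makes $n$ adaptive queries and outputs a bounded array $O$. It may use private randomness, but has no other access to $x$. We write $\|O\|_1$ for the sum of the absolute values of the entries. The next lemma is a form of the Margulis–Russo formula.

**Lemma 4.2.** *Let $f(x,x')$ be the mean output when the first $n'\le n$ queries are answered according to $x$, and the rest according to $x'$. Then $f$ is a polynomial. There is a query procedure of length $n$ whose output $O'$ satisfies, for all $x\in[-1,1]^\Pi$,*
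$$\mathbb E_xO'=D_1f(x,x),\qquad\mathbb E_x\|O'\|_1\le n\,\mathbb E_x\|O\|_1 ,$$
*where $D_1$ is the derivative in the first argument.*

*Proof.* Fix the private randomness. The probability of a sequence of answers is a product with one factor per query. For $t\le n'$, the factor is $\frac12+\frac18Y_tx_{\pi_t}$, where $\pi_t$ is the policy queried. Its derivative is $\frac18Y_t\mathbf e_{\pi_t}$.

Choose $t\le n'$ uniformly, run the procedure with the $t$-th answer replaced by a fair $\pm2$ coin, and output $O'=\frac14n'Y_t\,O\otimes\mathbf e_{\pi_t}$. The product rule gives the stated mean. Each factor is at least $1/4$, so the replacement at most doubles the probability of any sequence. Since $|n'Y_t/4|\le n/2$, the norm bound follows. ∎

### 4.2 The Potential of a Block

Fix $\sigma$, $F$ and a reference kernel $\bar P$. Let $\phi_\pi\in\mathbb R^m$ be the vector of visit probabilities of $\pi$ under $\bar P$. Call $x$ *regular* if
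$$\max_\pi|x_\pi-\langle\phi_\pi,\vartheta\rangle|\le\frac{\sigma_*}{4\sqrt m}\qquad\text{for some }\vartheta\in\mathbb R^m.$$
Let $\eta(x)=e^{-\Lambda}$ if $x$ is regular, and $\eta(x)=1$ otherwise. The coordinates of each $\phi_\pi$ sum to $H$, so adding a multiple of $\mathbf 1$ to $x$ does not change $\eta(x)$.

Lemma B.1 gives a *regression pilot* $z\in[-1,1]^\Pi$ that uses $\lceil T/100\rceil$ queries and takes finitely many values. For regular $x$ it satisfies $\|z-x\|_\infty\le\sigma_*$, and so is good, except with probability $e^{-\Lambda}$. Let $\lambda_x(z)$ be its law, and put
$$W(x)=\sum_z\lambda_x(z)\,w_z(x).$$

**Lemma 4.3.** *There are a polynomial $\Phi$, determined by $(\sigma,F,\bar P)$, and an experiment of at most $T/5$ episodes, with the following properties. First, $\Phi(x+t\mathbf 1)=\Phi(x)+t$ for all $x$ and $t$. Second, for all $r$ and $P$, at $x=x(r,P)$,*
$$\nabla\Phi(x)=W(x)+\mathbb E_PO,\qquad\mathbb E_P\|O\|_1\le T^c\eta(x),$$
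*and the off-diagonal entries of $\nabla^2\Phi(x)$ are at most $T^c\eta(x)$.*

*Proof.* Call a function on $[-1,1]^\Pi$ *small* if it is the mean of a query procedure of length at most $T/20$ with $\mathbb E_x\|O\|_1\le T^c\eta(x)$. The derivative of a small function is small, by Lemma 4.2. So is the sum of two small functions: run one of the two procedures at random and double its output.

**The pilot has little influence.** Let
$$M(z)=\max_{\pi\in C(z)}(\tilde x_\pi+\xi_\pi)-\max_{\pi\in\Pi}\xi_\pi .$$
Since $C(z)$ contains the maximizer of $z+\xi$, we have $M(z)\in[-4,2]$. For fixed $z$, let $\psi_z(x)=\mathbb E_xM(z)$.

Consider the procedure that draws two independent regression pilots $z,z'$ and one set of offsets, and then scores $C(z)\cup C(z')$. Its length is at most $2\lceil T/100\rceil+2\Lambda\nu\le T/20$. By Lemma 3.4, the two winners differ with probability at most $6\eta(x)$. When they agree, $M(z)=M(z')$.

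Apply Lemma 4.2 to the output $M(z)-M(z')$, differentiating only the queries of the first pilot. Do the same for the difference between the indicator vectors of the two winners. Since $\sum_z\nabla\lambda_x(z)=0$, the terms involving $z'$ drop out. Hence
$$\sum_z\psi_z(x)\,\nabla\lambda_x(z)\quad\text{and}\quad\sum_zw_z(x)\,\nabla\lambda_x(z)^\top\quad\text{are small.}\tag{2}$$

**A first potential.** Let $\Psi(x)=\sum_z\lambda_x(z)\psi_z(x)$, a polynomial. Write the scores as $\mathrm{clip}(x_\pi+\zeta_\pi)$, by Lemma 3.1. For fixed $z$, neither the shortlist nor the law of $(\zeta,\xi)$ depends on $x$. The variable $M(z)$ is then Lipschitz in $x$, and almost surely differentiable at any given $x$. Dominated convergence gives
$$\partial_\pi\psi_z(x)=\mathbb P_x(\pi\text{ wins and }|\tilde x_\pi|<2).$$
Some score is clipped with probability at most $e^{-\Lambda}$, so $W-\sum_z\lambda_x(z)\nabla\psi_z$ is small. Together with (2), this shows that
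$$\nabla\Psi=W+\rho,\qquad\rho\text{ small}.$$

**Normalization.** Fix a policy $\pi_0$, with coordinate $x_0$ and basis vector $\mathbf e_0$. For $x\in[0,1]^\Pi$ and $t\in[0,1]$, put $x^t=x-tx_0\mathbf 1\in[-1,1]^\Pi$. Define
$$\Phi(x)=x_0+\Psi(x^1).$$
This polynomial has the first property. The function $\kappa=\langle\mathbf 1,\rho\rangle$ is small, and $\langle\mathbf 1,\nabla\Psi\rangle=1+\kappa$. Integrating along $x^t$ gives $\Phi(x)=\Psi(x)-x_0\int_0^1\kappa(x^t)\,dt$. Therefore
$$\nabla\Phi(x)-W(x)=\rho(x)-\mathbf e_0\int_0^1\kappa(x^t)\,dt-x_0\int_0^1(I-t\,\mathbf e_0\mathbf 1^\top)\,\nabla\kappa(x^t)\,dt.\tag{3}$$

**The experiment.** Choose one of the three terms of (3) uniformly, and choose $t$ uniformly in $[0,1]$. Estimate the chosen term with the query procedure for $\rho$, $\kappa$ or $\nabla\kappa$, and triple the result.

A query to $\pi$ at the point $x^t$ takes two episodes. We play $\pi$ and $\pi_0$, obtain returns $G$ and $G_0$, and randomly round $G-tG_0$ to $\pm2$. The factor $x_0$ is estimated from one further independent episode. The total is at most $T/10+1\le T/5$ episodes. The bound on $\mathbb E_P\|O\|_1$ holds because $\eta(x^t)=\eta(x)$.

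**The Hessian.** The derivative of the right side of (3) is a bounded combination of values of the small functions $D\rho$, $\nabla\kappa$ and $\nabla^2\kappa$. By this and (2), every entry of
$$\nabla^2\Phi(x)-\sum_z\lambda_x(z)\,Dw_z(x)$$
has absolute value at most $T^c\eta(x)$. For fixed $z$, raising $x_{\pi'}$ can only raise the score $\mathrm{clip}(x_{\pi'}+\zeta_{\pi'})$, and it changes nothing else. So it cannot make another policy more likely to win, and the off-diagonal entries of $Dw_z$ are nonpositive. ∎

*Proof of Theorem 4.1.* Index the blocks of Algorithm 2 by $B$. Block $B$ has a deterministic length $T_B$ and scale $\sigma_B$, a set $F_B$ determined by the warm-up, and a pilot $z_B$. Let $a_P$ be the expected policy counts of the warm-up. By Lemma 3.3,
$$N_P(r)=a_P+\sum_BT_B\,\mathbb E_P\big[w_{z_B}(x)\big],$$
where each $w$ is taken with its own block's scale and set.

Let $\bar P$ be the output of an independent run of $\mathrm{Explore}(\lceil T/100\rceil)$. By Lemma A.2, except with probability $2e^{-\Lambda}$,
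$$\|x(r,P)-x(r,\bar P)\|_\infty\le\frac{160\,\sigma_*}{\sqrt\Lambda}\le\frac{\sigma_*}{4\sqrt m}.$$
In that case $x(r,P)$ is regular. Thus $\mathbb E_P\,\eta(x(r,P))\le3e^{-\Lambda}$.

Let $\Phi_B$ be the polynomial of Lemma 4.3 for $(\sigma_B,F_B,\bar P)$, and define
$$\Phi_P(x)=\langle a_P,x\rangle+\sum_BT_B\,\mathbb E_P\big[\Phi_B(x)\big].$$
The expectation is over two runs of $\mathrm{Explore}$, which ignore $r$ and have finitely many outcomes. So $\Phi_P$ is a polynomial that does not depend on $r$. Properties (a) and (c) of Definition 2.4 follow from Lemma 4.3.

For (b), consider the following experiment.

1. Choose $B$ with probability $T_B/(T-n_0)$. Run Algorithm 2 up to the start of $B$, and generate $\bar P$.
2. Run the experiment of Lemma 4.3, with output $O_1$.
3. Draw a regression pilot $z$ and one set of offsets, and score $C(z)\cup C(z_B)$. Let $O_2$ be the indicator vector of the winner for $z$, minus that of the winner for $z_B$.
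4. Output $O=(T-n_0)(O_1+O_2)$.

This takes at most $T/10+\lceil T/100\rceil+T/5+T/20\le T-4$ episodes. Given step 1, the mean of $O_1$ is $\nabla\Phi_B(x)-W(x)$, and the mean of $O_2$ is $W(x)-w_{z_B}(x)$. Hence $\mathbb E_PO=\nabla\Phi_P(x)-N_P(r)$, exactly.

Finally, $\mathbb E_P\|O_1\|_1$ is tiny by Lemma 4.3. By Theorem 3.5 and Lemma B.1, both pilots are good except with tiny probability. Lemma 3.4 then shows that $O_2=0$ except with tiny probability. These bounds are uniform in $r$ and $P$, which proves (b). ∎

This completes the proof of Theorem 2.2. The construction enumerates policies to form its shortlists, and transcripts to compute the correction $o$. We do not know whether such enumeration can be avoided.

**Conjecture 4.4.** *There is a gradient learner with regret $\tilde O(\mathrm{poly}(H,S,A)\sqrt T)$ and expected running time polynomial in $H,S,A,T$.*

## Appendix A: Confidence Sets and Reward-Free Exploration

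Write $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance. It satisfies $\mathrm{TV}\le d$ and $d^2\le\min\{2,\mathrm{KL}\}$. Let $d_\pi(P,P')$ be the distance between the laws of an episode of $\pi$ under the two kernels.

Let $n_y$ be the current number of visits to $y$, and $\hat P_y$ the empirical law of the next state. The set $\mathcal P$ initially contains all kernels. After each episode we intersect it with
$$\{P':\ n_y\,d^2(P'_y,\hat P_y)\le2\Lambda\ \text{ for all visited }y\},$$
skipping any update that would make it empty.

**Lemma A.1.** *Except with probability $e^{-\Lambda}$, the true kernel $P$ stays in $\mathcal P$ for $T$ episodes. On that event, at all times, every $P'\in\mathcal P$ and $\pi\in\Pi$ satisfy*
$$|x_\pi(r,P)-x_\pi(r,P')|\le\sum_yq^\pi_y\min\Big\{1,\sqrt{8\Lambda/n_y}\Big\},\qquad d_\pi^2(P,P')\le16H\Lambda\sum_y\frac{q^\pi_y}{n_y+1}.$$

*Proof.* Generate the successive transitions out of each $y$ in advance. By the method of types, the first $n$ of them have $n\,\mathrm{KL}(\hat P_y\|P_y)>2\Lambda$ with probability at most $(n+1)^Se^{-2\Lambda}$. A union bound over $y$ and $n\le T$ shows that, except with probability $e^{-\Lambda}$, the kernel $P$ satisfies every constraint, so that no update is skipped. The triangle inequality then gives
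$$d^2(P_y,P'_y)\le\min\{2,8\Lambda/n_y\}\le\frac{16\Lambda}{n_y+1}.$$

Consider the hybrid kernels that follow $P$ for the first $h$ steps and $P'$ afterwards. The episode laws of consecutive hybrids are at total variation distance $\sum_yq^\pi_y\,\mathrm{TV}(P_y,P'_y)$ and at squared Hellinger distance $\sum_yq^\pi_y\,d^2(P_y,P'_y)$, where both sums run over the triples of step $h$. The triangle inequality over $h$ gives the first bound. Combined with Cauchy–Schwarz, it gives the second. ∎

Reward-free exploration was introduced by Jin et al. (2020). We need the following version.

**Lemma A.2.** *For $n\le T$ there is a deterministic procedure $\mathrm{Explore}(n)$, not depending on $r$, that returns a kernel $\bar P$ after $n$ episodes. Except with probability $2e^{-\Lambda}$,*
$$\max_\pi d_\pi(P,\bar P)\le\frac{16H\Lambda}{\sqrt n}.$$
*The same bound then holds for the error in every value $x_\pi$, for every $r$, and for the error in every $\sqrt{q^\pi_y}$.*

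*Proof.* In episode $t$, play a policy that maximizes $\sup_{P',P''\in\mathcal P}d_\pi^2(P',P'')$, and let $D_t$ be the maximum. At the end, return any member of $\mathcal P$. The sets are nested, so $D_t$ is nonincreasing. It suffices to bound $\frac1n\sum_tD_t$.

Let $Z_t\in[0,H]$ be the sum of $1/(n_y+1)$ over the triples visited in episode $t$, with counts taken before that episode. Let $\bar Z_t$ be its conditional mean given the past. Lemma A.1 and the triangle inequality give $D_t\le64H\Lambda\bar Z_t$.

Deterministically, $\sum_tZ_t\le m(1+\log T)\le\Lambda$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\big(\sum_t(\bar Z_t/2-Z_t)/H\big)$ is a supermartingale. Except with probability $e^{-\Lambda}$, we therefore have
$$\sum_t\bar Z_t\le2\Lambda+2H\Lambda\le4H\Lambda .$$
Thus $\sum_tD_t\le256H^2\Lambda^2$. The last sentence of the lemma follows from $\mathrm{TV}\le d$ and the data processing inequality. ∎

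## Appendix B: The Regression Pilot

The argument is the standard one for misspecified linear bandits (Lattimore, Szepesvári and Weisz, 2020).

**Lemma B.1.** *There is a query procedure of length $n=\lceil T/100\rceil$ whose output $z\in[-1,1]^\Pi$ takes finitely many values and, for every regular $x\in[-1,1]^\Pi$, satisfies $\|z-x\|_\infty\le\sigma_*$ except with probability $e^{-\Lambda}$.*

*Proof.* By the theorem of Kiefer and Wolfowitz (1960), there is a distribution on $\Pi$ whose second-moment matrix $\Sigma=\mathbb E\,\phi_\pi\phi_\pi^\top$ is invertible on the span of the features and satisfies $\phi_\pi^\top\Sigma^+\phi_\pi\le m$ for all $\pi$. Query $n$ independent draws $\pi_t$ from this distribution, and let $z_\pi$ be the projection onto $[-1,1]$ of
$$\frac1n\sum_{t=1}^n\phi_\pi^\top\Sigma^+\phi_{\pi_t}\,Y_t .$$

Write $x_\pi=\langle\phi_\pi,\vartheta\rangle+\epsilon_\pi$ with $\|\epsilon\|_\infty\le\sigma_*/(4\sqrt m)$. The mean of the displayed average is
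$$\langle\phi_\pi,\vartheta\rangle+\mathbb E\big[\phi_\pi^\top\Sigma^+\phi_{\pi_1}\,\epsilon_{\pi_1}\big].$$
By Cauchy–Schwarz, this is within $(1+\sqrt m)\|\epsilon\|_\infty\le\sigma_*/2$ of $x_\pi$.

Each summand is at most $2m$ in absolute value. By Hoeffding's inequality and a union bound, some average deviates from its mean by more than $\sigma_*/2$ with probability at most $2K\exp(-n\sigma_*^2/(32m^2))$. This is at most $e^{-\Lambda}$, since $n\sigma_*^2\ge\Lambda^3/100$. The projection can only reduce the error. ∎
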